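\documentclass[preprint]{elsarticle}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\OA}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\SA}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{The Exact Memory Threshold for Average-Reward Reinforcement Learning\\ in Strictly Positive Non-Markovian Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider an environment with finitely many actions and observations, in which the law of the next observation is strictly positive and may depend on the whole past. Let $v_k$ be the largest change in a log-probability caused by altering the past beyond the last $k$ steps. We determine how fast $v_k$ must decay for finite agent states to be adequate under the long-run average reward. If $\limsup\sqrt{k}\,v_k<2\sqrt2$, the optimal reward rate does not depend on the initial past. Q-learning with a discount factor close enough to one and a long enough window then yields a near-optimal policy, without a stationarity or mixing hypothesis, and a single learning algorithm attains the optimal rate in all such environments. The constant is exact. We construct environments with $\limsup\sqrt{k}\,v_k=2\sqrt2$ in which a rate close to one is attainable from a suitable past, while every finite-state agent earns a rate close to zero from every past. No single learning algorithm attains the optimal rate in all of them.
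\end{abstract}

\end{frontmatter}

\section{Introduction}

Dong, Van Roy and Zhou \cite{Dong} proposed studying reinforcement learning with a simple agent placed in an environment of unrestricted complexity. The agent takes actions $U_n\in\U$, receives observations $O_n\in\OA$, and retains only an agent state $S_n\in\SA$, updated by
\begin{equation}
S_{n+1}=f(S_n,U_n,O_{n+1}). \label{agent}
\end{equation}
All three sets are finite. Chandak, Shah, Borkar and Dodhia \cite{Chandak} asked how $f$ should be designed. They took the law $p(\cdot\mid x,u)$ of the next observation to be a continuous function of the infinite past $x$, and assumed a stationary ergodic interaction. They showed that if the agent state determines this law to within $\delta$ in total variation, then the fixed point of Q-learning with discount factor $\gamma$ is within $\delta/(1-\gamma)^2$ of the optimal Q-function. Continuity allows $\delta$ to be made arbitrarily small. This led to their design principle: the agent state should be a recursively computable approximate sufficient statistic.

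The bound degenerates as $\gamma\uparrow1$. It therefore leaves open whether the principle is sound for the long-run average reward, which is the criterion of \cite{Dong}. The influence of an old event on the next observation fades, but its influence on the reward rate need not. We find exactly where the principle stops being valid for strictly positive $p$. Define
\begin{equation}
v_k=\sup\log\frac{p(o\mid x,u)}{p(o\mid y,u)},\qquad c(p)=\limsup_{k\to\infty}\sqrt{k}\,v_k, \label{var}
\end{equation}
where the supremum is over all $o,u$ and all pasts $x,y$ that agree in their last $k$ steps. We prove the following.

\begin{enumerate}
\item If $c(p)<2\sqrt2$, the optimal reward rate is the same from every past. Under the exploration and stepsize conditions of Section 2.1, Q-learning converges with no stationarity assumption. For $\gamma$ close to one and a sufficiently accurate agent state, its limit gives a near-optimal policy. One learning algorithm attains the optimal rate in every such environment (Theorem \ref{thm:below}).

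\item There are environments with $c(p)=2\sqrt2$ in which some stationary interaction earns a rate of at least $1-\varepsilon$, but every finite-state agent earns at most $\varepsilon$, however well it predicts. Playing one particular action twice in a row limits every subsequent policy to a rate of $\varepsilon$. No learning algorithm attains the optimal rate in all of them (Theorem \ref{thm:at}).
\end{enumerate}

The constant comes from hypothesis testing. If $v_k=c/\sqrt k$, the smallest possible error in telling two pasts apart from the next $n$ observations is $n^{-c^2/8+o(1)}$, a Chernoff exponent \cite{Chernoff}. These errors become summable when $c$ crosses $2\sqrt2$. Above that value, a statistical test can convict an agent of an old mistake for ever while rarely accusing an innocent one. The difficulty is that the environment cannot act on such a test, since the verdict depends on the remote past. Our environment makes the \emph{agent} run the test and record the computation in its actions. A false record is itself a mistake, and it is visible in a much shorter window than the one it was meant to conceal.

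Near-optimality of finite memory has been studied through approximate information states \cite{Aditya}, under filter stability \cite{KaraWindow}, and for systems driven by dependent noise \cite{Leon}. Convergence of Q-learning in non-Markovian environments is obtained in \cite{Chandak,KaraQ} by assuming ergodicity. Borkar \cite{Borkar} discusses how the remote past can select the limit when ergodicity fails. Ryabko and Hutter \cite{Ryabko} assume a form of recoverability from mistakes in order to construct asymptotically optimal learners. Here ergodicity and recoverability are conclusions.

The closest mathematical precedents concern chains without controls, whose stationary laws are called $g$-measures. Bramson and Kalikow \cite{BK} showed that a positive continuous kernel can have several. Uniqueness holds if $\sum v_k^2<\infty$ \cite{JO} and can fail for $(v_k)\in\ell^{2+\epsilon}$ \cite{BHS}. It also holds if $c(p)=0$ \cite{JOP}. Berger, Conache, Johansson and \"Oberg \cite{BCJO} extended this to $c(p)<2$ and asked whether there is a critical constant. We use their comparison of two pasts over geometrically growing blocks, which builds on \cite{JOP}. With controls, one must also limit the loss from imitating a policy that is optimal for a different past. Our counterexample uses the controls in an essential way, so it identifies the critical constant for the control problem only.

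Section 2 sets up the model and treats $c(p)<2\sqrt2$. Section 3 constructs and analyzes the counterexample. Section 4 lists some remaining questions.

\section{Below the threshold}

\subsection{The model and the algorithm}

We call the pair $(U_{n-1},O_n)$ the $n$th \emph{round}. The past $X_n\in\X:=(\U\times\OA)^\infty$ is the sequence of all rounds up to the $n$th. The initial past $X_0=x$ is arbitrary. An \emph{environment} is a kernel $p(o\mid x,u)>0$, with $p(\cdot\mid X_n,U_n)$ the conditional law of $O_{n+1}$, together with a reward function $r:\U\times\OA\to[0,1]$. If $c(p)<\infty$, then $p$ is continuous on the compact space $\X$ and hence bounded below by some $p_{\min}>0$.

A \emph{policy} may use the whole past and private randomization. A \emph{learner} is a policy that uses neither $p$ nor the initial past. We write $\F_n$ for the history before $U_n$ is chosen, and $R_n$ for the sum of the first $n$ rewards. The \emph{lower} and \emph{upper gain} of a policy from a given past are $\liminf E[R_n]/n$ and $\limsup E[R_n]/n$.

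A \emph{finite-state agent} follows \eqref{agent} and draws $U_n$ from a law $\phi(\cdot\mid S_n)$. The dynamics $f$ is \emph{connected} if each agent state can be led to each other one by some sequence of rounds. It is \emph{$\delta$-sufficient} if there is a map $\sigma:\X\to\SA$ with two properties:
\begin{itemize}
\item appending the round $(u,o)$ to $x$ changes $\sigma(x)$ to $f(\sigma(x),u,o)$;
\item $d_{TV}(p(\cdot\mid x,u),p(\cdot\mid y,u))\le\delta$ for all $u$ whenever $\sigma(x)=\sigma(y)$.
\end{itemize}
Such an agent is started at $S_0=\sigma(x)$. This is the approximate sufficiency of \cite{Chandak}, phrased without reference to a stationary law. The window of the last $k$ rounds is connected and $v_k$-sufficient.

Q-learning on the agent state is the iteration
\begin{equation}
Q_{n+1}(s,u)=Q_n(s,u)+a(n)I\{S_n=s,U_n=u\}\Big[r(u,O_{n+1})+\gamma\max_{u'}Q_n(S_{n+1},u')-Q_n(s,u)\Big]. \label{Q}
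\end{equation}
We run it under a fixed exploration policy with $\phi(u\mid s)>0$ for all $s,u$. The stepsizes $a(n)\in(0,1]$ are nonincreasing, with $\sum a(n)=\infty$ and $\sum a(n)^2<\infty$.

\begin{theorem}\label{thm:below}
Let $p$ be strictly positive with $c(p)<2\sqrt2$.
\begin{enumerate}
\item[(a)] There is a constant $g$ such that the maximum of $E[R_n]/n$ over policies tends to $g$, uniformly in the initial past.
\item[(b)] For connected $f$ and $\gamma\in(0,1)$, the iterates \eqref{Q} converge a.s.\ to a deterministic $Q^*$ that does not depend on $X_0$, $S_0$ or $Q_0$.
\item[(c)] For each $\varepsilon>0$ there is $\gamma_0<1$ with the following property. If $\gamma_0\le\gamma<1$ and $f$ is connected and $\delta$-sufficient with $\delta\le\varepsilon(1-\gamma)^2/4$, then any greedy policy for $Q^*$ has lower gain at least $g-\varepsilon$ from every past.
\item[(d)] There is a learner, the same for all such $p$, whose lower gain is $g$ from every past.
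\end{enumerate}
\end{theorem}

\subsection{Asymptotics of the optimal reward}

We treat optimal control and a fixed exploration policy together. In this subsection, fix a connected $f$, let the reward be any function $r(s,u,o)\in[0,1]$, and put $Z_n=(S_n,X_n)$. The \emph{admissible} policies are either all policies or the single policy $\phi$. Let $J_n(z)$ be the maximum of $E[R_n]$ over admissible policies from $Z_0=z$.

A policy that chooses its action law as a function of the new rounds alone can be run from two different pasts. The first lemma compares the resulting laws.

\begin{lemma}\label{lem:overlap}
If $c(p)<2\sqrt2$, there are integers $k_0,K\ge2$ and a number $\rho>4/K$ with the following property. Let $x,y$ agree in their last $k\ge k_0$ rounds. Let $P,P'$ be the laws of the next $(K-1)k$ rounds from $x$ and $y$ under one such policy. Then $\sum_\omega\min\{P(\omega),P'(\omega)\}\ge\rho$.
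\end{lemma}

\begin{proof}
Choose $c<2\sqrt2$ and $k_0$ such that $v_j\le c/\sqrt j$ for $j\ge k_0$ and $\sum_{j\ge k_0}v_j^3\le1$. After $t$ common new rounds, let $\mu,\mu'$ be the two laws of the next round. On their common support, $\lambda=\log(\mu/\mu')$ satisfies $|\lambda|\le v:=v_{k+t}$. Since $\mu+\mu'=2\cosh(\lambda/2)\sqrt{\mu\mu'}$,
\[
h:=\sum\sqrt{\mu\mu'}\ge1/\cosh(v/2)\ge e^{-v^2/8}.
\]
Let $\widetilde P$ be the law with one-step probabilities $\sqrt{\mu\mu'}/h$. Under $\widetilde P$ the conditional mean of $2\sinh(\lambda/2)$ is $\sum(\mu-\mu')/h=0$. So the conditional mean of $\lambda$ is at most $v^3$ in absolute value.

Put $\Lambda=\log(P/P')$ and $H=\sum_{k\le j<Kk}v_j^2\le c^2(1+\log K)$. Separating the martingale part of $\Lambda$ gives $\widetilde E|\Lambda|\le\sqrt H+1$. As $\min\{P,P'\}=\sqrt{PP'}\,e^{-|\Lambda|/2}$, Jensen's inequality yields
\[
\sum\min\{P,P'\}\ge e^{-H/8}\,\widetilde E\,e^{-|\Lambda|/2}\ge
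\exp\Big(-\frac{c^2}{8}(1+\log K)-\frac c2\sqrt{1+\log K}-\frac12\Big)=:\rho .
\]
Since $c^2<8$, we have $\rho K>4$ for large $K$.
\end{proof}

\begin{proposition}\label{prop:uniform}
If $c(p)<2\sqrt2$, then $J_n/n$ converges uniformly to a constant.
\end{proposition}

\begin{proof}
The sequence $\max J_n$ is subadditive and $\min J_n$ is superadditive. Hence $g^+=\lim\max J_n/n$ and $g^-=\lim\min J_n/n$ exist. We must show that $\Delta:=g^+-g^-$ is zero. We construct pairs of states with longer and longer common pasts, one nearly the best state and the other nearly the worst.

\emph{Step 1: basic inequalities.} Let
\[
\xi_n=\sup E\Big[\max_{0\le t\le n}\big(R_n-R_t-(n-t)g^+\big)\Big],
\]
the supremum being over initial states and admissible policies. Split time into blocks of length $m$. The conditional mean reward of a block is at most $\max J_m$. Doob's inequality for the centered block rewards gives
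\[
\xi_n\le n(\max J_m/m-g^+)+4\sqrt{nm}+2m .
\]
Thus $\xi_n=o(n)$.

Let $V$ be the optimal $\gamma$-discounted value over admissible policies. It is continuous. Summing the Bellman inequality along a trajectory, with equality for the optimal stationary policy, gives
\[
n(1-\gamma)\min V-\max V\le J_n\le n(1-\gamma)\max V+\max V .
\]
Therefore $(1-\gamma)\min V\le g^-$ and $g^+\le(1-\gamma)\max V$. The nonnegative functions $\alpha=\max V-V$ and $\beta=V-\min V$ consequently satisfy
\begin{equation}
\alpha(z)\ge E[g^+-R_1+\gamma\alpha(Z_1)],\qquad
\beta(z)\ge E[R_1-g^-+\gamma\beta(Z_1)]. \label{one}
\end{equation}
The first holds under the $\gamma$-optimal policy, and the second under every admissible policy. If $(1-\gamma)n^2\le1/2$, then $\gamma^n\ge1/2$ and $\sum_{t<n}(1-\gamma^t)\le1$. Iterating \eqref{one} under the same respective policies gives, for any stopping time $\tau\le n$,
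\begin{align}
\alpha(z)+1&\ge E[ng^+-R_n+\alpha(Z_n)/2], \label{al}\\
\beta(z)+1&\ge E[R_\tau-\tau g^-+\beta(Z_\tau)/2]. \label{be}
\end{align}

\emph{Step 2: the first pair.} Call $(z,z')$ a $k$-pair if the agent states coincide and the pasts agree in their last $k$ rounds. We claim that for $\gamma\ge1/2$ there is a $k_0$-pair with $\alpha(z),\beta(z')\le C$, where $C$ does not depend on $\gamma$.

Let $p_0=p_{\min}$ when all policies are admissible, and $p_0=p_{\min}\min\phi$ otherwise. By \eqref{one}, appending any round changes $\beta$ to at most $2(\beta+1)/p_0$. The same is true of $\alpha$ for a round that has positive probability under the optimal policy. Start at a zero of $\alpha$, with agent state $s$, and append a word $\omega$ of $k_0$ such rounds. Start at a zero of $\beta$, append at most $|\SA|$ rounds that lead the agent state to $s$, and then append $\omega$. The two resulting states prove the claim.

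\emph{Step 3: extending a pair.} Let $(z,z')$ be a $k$-pair with $k\ge k_0$. Put $n=(K-1)k$ and suppose $(1-\gamma)n^2\le1/2$. View the $\gamma$-optimal policy from $z$ as a function of the new rounds, and run it from both states. It is admissible from $z'$ because the agent states coincide. Denote the two laws by $P,P'$ and the state sequences by $Z_t,Z'_t$. A given word of rounds produces the same rewards in both runs.

Let $D=\max_{0\le t\le n}(tg^+-R_t)\ge0$ and $w=\alpha(z)+1+\xi_n$. Since
\[
D=ng^+-R_n+\max_{0\le t\le n}\big(R_n-R_t-(n-t)g^+\big),
\]
inequality \eqref{al} gives $E[D+\alpha(Z_n)/2]\le w$. So the set of words
\[
G=\{D+\alpha(Z_n)/2\le2w/\rho\}
\]
has $P(G^c)\le\rho/2$. Lemma \ref{lem:overlap} then gives $P'(G)\ge\rho/2$.

Let $\tau$ be the first $t\le n$ with $tg^+-R_t>2w/\rho$, and $\tau=n$ if there is none. Then $\tau=n$ on $G$, and $R_\tau-\tau g^+\ge-2w/\rho-1$ always. Applying \eqref{be} at $z'$,
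\[
\beta(z')+2+2w/\rho\ \ge\ E'[\tau\Delta+\beta(Z'_\tau)/2]\ \ge\ \frac\rho2\min_G\big(n\Delta+\beta(Z'_n)/2\big).
\]
A minimizing word gives a $Kk$-pair $(\hat z,\hat z')$ with
\begin{equation}
\alpha(\hat z)\le\frac{4w}{\rho},\qquad
\beta(\hat z')+2n\Delta\le\frac4\rho\Big(\beta(z')+2+\frac{2w}\rho\Big). \label{step}
\end{equation}

\emph{Step 4: iteration.} Put $k_j=k_0K^j$, $n_j=k_{j+1}-k_j$, $\alpha_0=\beta_0=C$ and
\[
\alpha_{j+1}=\frac4\rho(\alpha_j+1+\xi_{n_j}),\qquad
\beta_{j+1}=\frac4\rho(\beta_j+2+\alpha_{j+1}).
\]
These numbers do not depend on $\gamma$. Since $4/\rho<K$ and $\xi_{n_j}=o(k_j)$, we get first $\alpha_j=o(k_j)$ and then $\beta_j=o(k_j)$. Given $j$, choose $\gamma$ with $(1-\gamma)n_j^2\le1/2$ and apply \eqref{step} $j+1$ times, starting from the pair of Step 2. This gives $2n_j\Delta\le\beta_{j+1}$. Letting $j\to\infty$ shows that $\Delta=0$.
\end{proof}

\subsection{Agent design and learning}

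\begin{proof}[Proof of Theorem \ref{thm:below}]
Part (a) is Proposition \ref{prop:uniform} with one agent state and all policies admissible.

(b) For a real function $F$ on $\SA\times\U\times\OA$, write $F_t=F(S_t,U_t,O_{t+1})$. Apply Proposition \ref{prop:uniform} to the policy $\phi$ and to indicator rewards. It gives a probability vector $\pi(s,u,o)$, independent of the initial conditions, such that
\begin{equation}
\Big|\frac1m\sum_{k<m}E[F_{t+k}\mid\F_t]-\pi(F)\Big|\le\eta_m \label{ces}
\end{equation}
for all $t$, with deterministic $\eta_m\to0$. Each marginal $\pi(s,u)$ is positive, because $(s,u)$ is reached from anywhere within $|\SA|$ steps with probability bounded below.

For each $k$, the series $\sum_ta(t)(F_{t+k}-E[F_{t+k}\mid\F_t])$ converges a.s., being a sum of $k+1$ martingales bounded in $L^2$. The series $\sum_ta(t)(F_{t+k}-F_t)$ converges by Dirichlet's test. Since $m$ in \eqref{ces} is arbitrary, a.s.
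\begin{equation}
\lim_{n\to\infty}\ \max\Big\{\Big|\sum_{t=n}^{n'}a(t)(F_t-\pi(F))\Big|\ :\ \sum_{t=n}^{n'}a(t)\le2\Big\}=0. \label{KC}
\end{equation}

Let $\bar p(o\mid s,u)=\pi(s,u,o)/\pi(s,u)$, and let $Q^*$ be the unique solution of
\[
Q^*(s,u)=\sum_o\bar p(o\mid s,u)\Big[r(u,o)+\gamma\max_{u'}Q^*(f(s,u,o),u')\Big].
\]
Fix $(s,u)$ and put $I_t=I\{S_t=s,U_t=u\}$. The function
\[
e_t=I_t\Big(r(u,O_{t+1})+\gamma\max_{u'}Q^*(S_{t+1},u')-Q^*(s,u)\Big)
\]
has mean zero under $\pi$. Define $W_0=0$ and $W_{t+1}=(1-a(t)I_t)W_t+a(t)e_t$. Cut time into intervals on which $1\le\sum a(t)\le2$. By \eqref{KC}, every late interval has $\sum a(t)I_t\ge\pi(s,u)/2$. By \eqref{KC} and Abel summation, the terms $a(t)e_t$ from that interval contribute $o(1)$ to $W$ throughout it. Hence $W_t\to0$.

The difference $D_t=Q_t(s,u)-Q^*(s,u)-W_t$ satisfies
\[
|D_{t+1}|\le(1-a(t)I_t)|D_t|+a(t)I_t\,\gamma\|Q_t-Q^*\|_\infty .
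\]
As $\sum a(t)I_t=\infty$ for each $(s,u)$, it follows that $\limsup\|Q_t-Q^*\|_\infty\le\gamma\limsup\|Q_t-Q^*\|_\infty$. The iterates are bounded, so $Q_t\to Q^*$.

(c) Let $V$ and $\widehat Q$ be the optimal discounted value and Q-functions on $\X$, and let $J_n$ be as in part (a). For every $n$,
\[
\frac{\gamma^n\min J_n}{1-\gamma^n}\le V\le\frac{\max J_n}{1-\gamma^n}.
\]
So $(1-\gamma)V\to g$ uniformly as $\gamma\uparrow1$. Choose $\gamma_0$ such that $(1-\gamma)V\ge g-\varepsilon/2$ for $\gamma\ge\gamma_0$.

The law $\bar p(\cdot\mid s,u)$ is a limit of averages of the laws $p(\cdot\mid x,u)$ with $\sigma(x)=s$, so it is within $\delta$ of each of them. As in \cite[Theorem 3]{Chandak}, subtracting the two Bellman equations shows that $\zeta=\sup|Q^*(\sigma(x),u)-\widehat Q(x,u)|$ satisfies $\zeta\le\delta/(1-\gamma)+\gamma\zeta$. Thus $\zeta\le\varepsilon/4$, and a greedy action $u$ has $\widehat Q(x,u)\ge V(x)-\varepsilon/2$. Summing this along a trajectory gives, from every past,
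\begin{equation}
E[R_n]\ge n(g-\varepsilon)-\frac1{1-\gamma}. \label{greedy}
\end{equation}

(d) Enumerate the deterministic policies that depend on a finite window. The learner fills in rounds before time $1$ arbitrarily. In epoch $m\ge2$ it runs the bandit algorithm Exp3 for $m^2$ plays, with the first $m$ policies as arms. A play follows the chosen policy for $m$ rounds, and its payoff is the average reward. The payoffs of the other arms are defined by continuations from the same past.

With $m$ arms, $T$ plays and payoffs in $[0,1]$, Exp3 has expected regret at most $\sqrt{2Tm\log m}$ against each fixed arm, even when the payoffs depend on earlier plays \cite[Theorem 3.1]{Bubeck}. The regret per play in epoch $m$ therefore tends to zero. By \eqref{greedy}, for each $\varepsilon$ some fixed arm has conditional mean payoff at least $g-\varepsilon-o(1)$ at every play. Epoch $m$ has length $m^3$, which is negligible compared with the elapsed time. So the lower gain is at least $g$, and it equals $g$ by (a).
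\end{proof}

\section{At the threshold}

\begin{theorem}\label{thm:at}
For each $\varepsilon\in(0,1/4)$ there is a strictly positive environment with eight actions, four observations and $c(p)=2\sqrt2$ that has the following properties.
\begin{enumerate}
\item[(a)] Some policy admits a stationary law with mean reward at least $1-\varepsilon$. It has lower gain at least $1-\varepsilon$ from some past $x^\circ$.
\item[(b)] There is an action $u^\dagger$ such that, from any past whose last two actions are $u^\dagger$, every policy has upper gain at most $\varepsilon$.
\item[(c)] Every finite-state agent, even with randomized state updates, has upper gain at most $\varepsilon$ from every past.
\item[(d)] There is a copy of $(p,x^\circ)$, obtained by relabeling the actions, such that every learner has upper gain at most $1/2+\varepsilon$ in the original or in the copy.
\end{enumerate}
\end{theorem}

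The observations will include a coin $Y_t\in\{-1,1\}$. It is fair as long as the agent has obeyed certain rules. When a breach can be seen in the last $k$ rounds, its mean is at most $-b(k)$, where
\begin{equation}
b(k)=\Big[\frac8k\Big(1+\frac1{\log^{1/4}(k+2)}\Big)\Big]^{1/2},\qquad b(\infty)=0. \label{b}
\end{equation}
The function $b$ is decreasing, $b(k)^2\le16/k$, and $\sqrt k\,b(k)\to2\sqrt2$. The rules require the agent to test the coins for this bias and to decline the reward whenever the test detects it.

\subsection{A recursively computable monitor}

For $i\ge9$ put
\[
N_i=2^{i^2},\qquad\theta_i=\frac1{2\sqrt i},\qquad\epsilon_i=\sum_{n\ge N_{i-2}/2}n^{-1-\theta_i}.
\]
Then $\epsilon_i\le\exp(-c'i^{3/2})$ for some $c'>0$ and all large $i$. In particular, $\epsilon_i$ decays faster than any exponential.

The next lemma gives a test that examines every possible starting time of a bias and stores only a polynomial number of bits in $i$. It is a change-point statistic in the spirit of Page \cite{Page}. Old starting times are merged into geometrically growing groups, as in the exponential histograms of \cite{Datar}.

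\begin{lemma}\label{lem:monitor}
For all large $i$ there is a deterministic automaton $M_i$ with inputs in $\{-1,1\}$ and at most $2^{2^{i-1}}$ states, some of them called alarm states, such that the following hold from every initial state.
\begin{enumerate}
\item[(a)] If the inputs are independent fair coins and $n>2N_i$, the probability of being in an alarm state after $n$ inputs is at most $e^2\epsilon_i$.
\item[(b)] Let $L\ge1$ be an integer, and suppose $E[Y_k\mid\F_{k-1}]\le-b(k+L)$ for all $k\ge1$. If $N_{i-2}\le n\le N_i$, the probability of not being in an alarm state after $n$ inputs is at most $(eL)^8n^{-1-\theta_i}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $N=N_i$. A \emph{cell} at time $t$ is a maximal dyadic interval of integers $I$ such that
\[
|I|-1\le(t-\max I)/i.
\]
This condition holds for singletons in $(-\infty,t]$, passes to dyadic subintervals, and persists as $t$ grows. So the cells partition $(-\infty,t]$, and every cell at time $t-1$ lies in a cell at time $t$. The newest cell is $\{t\}$. Define the \emph{age} of a cell to be $t-\min I$. If $\tau\in I$, the age lies between $t-\tau$ and $(1+1/i)(t-\tau)$.

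Call a cell \emph{live} if $t-\max I\le N$. Live cells have size at most $N$ and age at most $2N$. Their positions relative to $t$ depend only on $t\bmod N$. By maximality, a cell of size $2^m$ has $t-\max I<(2i+1)2^m$. There are thus $O(i)$ cells of each size and $O(i^3)$ live cells.

\emph{The automaton.} A state consists of a counter $t\bmod N$ and a score $z(I)\in N^{-1}\mathbb Z$ for each live cell, with $|z(I)|$ at most six times the age of $I$. There are $2^{O(i^5)}$ states, which is within the stated bound for large $i$. In the rest of the proof we shift time so that it agrees with the counter modulo $N$.

On input $Y_t$, the cell $\{t\}$ receives score $0$. Any other live cell $I$, of age $A$, receives the smallest previous score of a live cell contained in it, plus the increment
\[
wY_t+w^2,\qquad w=b(A)/2,
\]
rounded down to a multiple of $1/N$. Such a previous cell exists, namely the one containing $\max I$. As $w\le2$, the bound on the scores is preserved. The state is an alarm state if some live cell of age at least $N_{i-2}$ has score at most $0$.

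For $\tau<t$, let $w_k$ be the weight $w$ of the cell containing $\tau$ at time $\tau+k$, and put
\[
\Lambda_t(\tau)=\sum_{k=1}^{t-\tau}(w_kY_{\tau+k}+w_k^2).
\]
The weights are deterministic and $2w_k\le b(k)$. For $k\le2N$ the corresponding age $A$ has $A\le(1+1/i)k$ and $\log(A+2)\le i^2$. Hence, for $n\le2N$,
\begin{equation}
\sum_{k=1}^n\frac{w_k^2}2\ \ge\ \frac{1+i^{-1/2}}{1+1/i}\sum_{k=1}^n\frac1k\ \ge\ (1+\theta_i)\log n. \label{energy}
\end{equation}

\emph{Proof of (a).} Suppose a cell $I$ raises the alarm at time $t$, more than $2N$ steps after the start. Follow the minimizing cells backwards. They are contained in $I$, all of whose points are later than the start, so they end in a newest cell $\{\tau\}$ with $\tau\in I$. Then $N_{i-2}/2\le t-\tau\le2N$. The rounding errors total at most $2$, so $\Lambda_t(\tau)\le2$. For fair coins, \eqref{energy} gives
\[
E\,e^{-\Lambda_t(\tau)}\le\exp\Big(-\sum_kw_k^2/2\Big)\le(t-\tau)^{-1-\theta_i}.
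\]
Markov's inequality and a sum over $\tau$ prove (a).

\emph{Proof of (b).} Let $\tau$ be the starting time. In every state the newest cell has score $0$. The cell containing $\tau$ stays live for $N$ steps, and by induction its score at time $t$ is at most $\Lambda_t(\tau)$. So the absence of an alarm after $n$ inputs implies $\Lambda_{\tau+n}(\tau)>0$. By Hoeffding's lemma, the conditional exponential moment of the $k$th term of this sum has logarithm at most
\[
-w_kb(k+L)+\frac32w_k^2=-\frac{w_k^2}2+w_k\big(2w_k-b(k+L)\big)\le-\frac{w_k^2}2+\frac{b(k)^2-b(k+L)^2}2 .
\]
The last fractions sum to at most $\frac12\sum_{k\le L}b(k)^2\le8(1+\log L)$. With \eqref{energy} this gives $E\,e^{\Lambda_{\tau+n}(\tau)}\le(eL)^8n^{-1-\theta_i}$, which proves (b).
\end{proof}

\subsection{The environment}

The agent will write the states of all the monitors into its actions, and the environment will check consecutive entries. Having a weak verifier check the written computation of an untrusted prover is a familiar idea from interactive proofs, see, e.g., \cite{Condon}. What is particular here is that the verifier's response to a false entry must fade with the length of the entry.

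We first need a clock. Let $\nu(n)$ be the exponent of $2$ in $n\ge1$, and let $\kappa(n)=\nu(n)\bmod2$ be the period-doubling sequence. A \emph{clock word} is a string of consecutive terms of $\kappa$.

\begin{lemma}\label{lem:clock}
Two occurrences in $\kappa$ of a word of length $2^{m+1}$ are at positions congruent modulo $2^m$. If $1\le q<2^m$, no clock word of length at least $2^{m+1}+q$ has period $q$. No clock word contains $11$.
\end{lemma}

\begin{proof}
Suppose the second occurrence is $q$ places after the first, with $\nu(q)=j<m$. The first contains a position $n$ with $\nu(n)=j+1$. Then $\nu(n+q)=j$, so $\kappa(n)\ne\kappa(n+q)$, a contradiction. The second claim follows. The third holds because $\kappa$ vanishes at odd positions.
\end{proof}

Put $\ell_i=4^i$ and $L_i=2\ell_i+1$. Choose $i_0$ so large that Lemma \ref{lem:monitor} applies and $L_i\le N_i$ for all $i\ge i_0$, that $b(L_{i_0})\le1/2$, and that
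\begin{equation}
\sum_{i\ge i_0}\Big(2e^2\epsilon_i+(eL_{i+1})^8\epsilon_i+\frac{3N_{i-1}}{N_i}\Big)\le\frac\varepsilon2. \label{small}
\end{equation}
We refer to the integers $i\ge i_0$ as \emph{levels}.

The action in round $t$ consists of a \emph{clock bit}, a \emph{tape bit} and a \emph{claim bit} $B_t$. The observation consists of the coin $Y_t$ and a bit whose value is the reward. For each level, fix a map from $\{0,1\}^{2^{i-1}}$ onto the states of $M_i$.

We define the \emph{reported state} $m_i(t)$ as a function of the last $2\ell_i$ rounds. If their clock bits do not form a clock word, it is some fixed state. Otherwise Lemma \ref{lem:clock} assigns to these rounds positions modulo $\ell_i$. A \emph{block} is a run of positions $1,\dots,\ell_i$. Take the last complete block. It has $2^{i-1}$ positions $n$ with $\nu(n)=i$, and the tape bits at these positions encode a state of $M_i$. Feed that state all the coins from the first round of the block through round $t$. The result is $m_i(t)$.

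The rules of level $i$ at time $t$ are the following.
\begin{enumerate}
\item[(R1)] The last $L_i$ clock bits form a clock word.
\item[(R2)] The input $Y_t$ takes $M_i$ from $m_i(t-1)$ to $m_i(t)$.
\item[(R3)] If $B_t=1$, then $m_i(t)$ is not an alarm state.
\end{enumerate}
If one of them fails, we say that there is an \emph{$i$-fault} at time $t$. This depends only on the last $L_i$ rounds. The \emph{depth} of a past is
\[
d(x)=\min\{L_i+k:\ i\ge i_0,\ k\ge0,\ \text{there was an $i$-fault $k$ rounds ago}\},
\]
with $d(x)=\infty$ if there has never been a fault. Note that $d(X_{t+1})\le d(X_t)+1$. Call time $t$ \emph{paid} if $B_t=1$ and $d(X_t)>L_{i_0}+N_{i_0}$.

The kernel is now as follows. Given $X_t$ and $U_t$, the next coin has mean $-b(d(X_t))$. Independently, the next reward bit is $1$ with probability $1-\varepsilon/4$ if $t$ is paid, and with probability $\varepsilon/4$ otherwise.

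This kernel is strictly positive. Suppose $x,y$ agree in their last $k\ge L_{i_0}+N_{i_0}$ rounds. Then either $d(x)=d(y)$ or both depths exceed $k$, and the laws of the reward bit coincide. Therefore
\begin{equation}
v_k\le-\log(1-b(k)),\qquad c(p)\le2\sqrt2. \label{cp}
\end{equation}

\subsection{Long-run analysis}

The main point is that a fault cannot be repaired, even by a policy that goes on to falsify its reports at any times and levels it likes.

\begin{lemma}\label{lem:sound}
If $d(x)<\infty$, every policy has upper gain at most $\varepsilon$ from $x$.
\end{lemma}

\begin{proof}
Let $\T_i=\{\tau\ge0:d(X_\tau)\le L_i\}$. These random sets increase with $i$, and $\T_i$ contains all nonnegative times of $i$-faults. Choose a level $j_0$ with $d(x)\le L_{j_0}$, so that $0\in\T_j$ for $j\ge j_0$.

Let $\mathcal E_i(t)$ be the event that there is $\tau\in\T_{i+1}$ with $N_{i-2}\le t-\tau\le N_i$ such that the coins $Y_{\tau+1},\dots,Y_t$ take $M_i$ from $m_i(\tau)$ to a state that is not an alarm state. Both $\{\tau\in\T_{i+1}\}$ and $m_i(\tau)$ are determined at time $\tau$. If $\tau\in\T_{i+1}$, then under any policy the conditional mean of $Y_{\tau+k}$ is at most $-b(k+L_{i+1})$. Lemma \ref{lem:monitor}(b), summed over $\tau$, gives
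\begin{equation}
P(\mathcal E_i(t))\le(eL_{i+1})^8\epsilon_i. \label{miss}
\end{equation}

Let $t\ge N_{j_0}$ be a paid time. By (R2) and (R3), if $0\le\tau<t$ and $\T_i$ misses $(\tau,t]$, the coins take $M_i$ from $m_i(\tau)$ to $m_i(t)$, and this is not an alarm state.

Let $j$ be the least level for which $\T_j$ meets $[t-N_j,t]$. It exists because $0\in\T_j$ for all large $j$. Since $t$ is paid, $j>i_0$. Thus $\T_{j-1}$ misses $[t-N_{j-1},t]$. Also $N_{j-1}\le t$: this follows from $0\in\T_{j-1}$ if $j>j_0$, and from $t\ge N_{j_0}$ otherwise. At least one of three cases occurs.

\begin{itemize}
\item $\T_j$ misses $(t-N_{j-2},t]$. Taking $\tau$ to be its last point before $t$ shows that $\mathcal E_j(t)$ occurs.

\item $\T_j$ contains a point $\tau\in[t-N_{j-1},t-N_{j-2}]$. Since $\T_{j-1}$ misses $(\tau,t]$, the event $\mathcal E_{j-1}(t)$ occurs.

\item $\T_j$ meets $(t-N_{j-2},t]$ and misses $[t-N_{j-1},t-N_{j-2}]$.
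\end{itemize}

For fixed $j$, the times in the third case are sparse on every trajectory. Let $t<t'$ be two of them, and take $\tau\in\T_j\cap(t-N_{j-2},t]$. Either $\tau>t'-N_{j-2}$ or $\tau<t'-N_{j-1}$. Hence
\[
t'-t<N_{j-2}\qquad\text{or}\qquad t'-t>N_{j-1}-N_{j-2}\ge N_{j-1}/2 .
\]
Any $N_{j-1}/2$ consecutive times therefore contain at most $N_{j-2}$ of them. Up to time $n$, only levels with $N_{j-1}\le n$ occur, and each contributes at most $3nN_{j-2}/N_{j-1}$ times.

By \eqref{miss} and \eqref{small}, the expected number of paid times before $n$ is at most $N_{j_0}+n\varepsilon/2$. An unpaid time yields expected reward $\varepsilon/4$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:at}]
(a) Consider an auxiliary process with an arbitrary initial past. Its coins are fair. Its reward bit has mean $1-\varepsilon/4$ if the previous claim bit is $1$, and mean $\varepsilon/4$ otherwise. This kernel agrees with $p$ on pasts of infinite depth.

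Start all the monitors at time $0$ and let the agent report honestly. Its clock bit in round $t$ is $\kappa(t)$. In each interval $(a\ell_i,(a+1)\ell_i]$, $a\ge0$, it uses the tape bits at the times with $\nu(t)=i$ to encode the state of $M_i$ at time $a\ell_i$. Different levels use different times, and unused tape bits are $0$. It sets $B_t=1$ unless, for some level with $2N_i<t$, one of the two values of $Y_t$ would put $M_i$ in an alarm state.

For $t\ge2\ell_i$ the reported state $m_i(t)$ is the true state of $M_i$. So there is no $i$-fault at any time $t>2N_i$. Lemma \ref{lem:monitor}(a) and \eqref{small} give
\[
P(B_t=0)\le\sum_{i\ge i_0}2e^2\epsilon_i\le\varepsilon/2 .
\]

Take a weak limit point of the Ces\`aro averages of the laws of $X_t$. It defines a two-sided stationary process. Each possible fault is a cylinder event of limiting probability zero, so the depth is a.s.\ infinite. The auxiliary kernel depends only on the last round, so it remains the conditional law of the observation given the past and the action. The limit is therefore a stationary interaction with $p$, under the policy given by the conditional law of $U_0$ given $X_0$. Its mean reward is at least $(1-\varepsilon/2)(1-\varepsilon/4)\ge1-\varepsilon$.

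By the ergodic theorem and bounded convergence, $E[R_n\mid X_0]/n$ converges a.s., and its limit has this same mean. We can thus choose $x^\circ$ with $d(x^\circ)=\infty$ and lower gain at least $1-\varepsilon$.

(b) Let $u^\dagger$ be any action with clock bit $1$. Playing it twice violates (R1), by Lemma \ref{lem:clock}. Now apply Lemma \ref{lem:sound}. Parts (a) and (b) together contradict the conclusion of Theorem \ref{thm:below}(a). So equality holds in the bound for $c(p)$ in \eqref{cp}.

(c) Fix an observation $o$. For each agent state, choose a most likely action, and then a most likely next state given that action and $o$. From any history, the next $n$ steps follow these choices with probability at least $(p_{\min}/(8|\SA|))^n$. After at most $|\SA|$ such steps the actions are periodic, with a period $q\le|\SA|$. Take a level with $\ell_i>|\SA|$ and let $n=|\SA|+L_{i+1}$. Lemma \ref{lem:clock} shows that an $(i+1)$-fault then occurs. So the depth becomes finite at an a.s.\ finite stopping time. Apply Lemma \ref{lem:sound} conditionally on the history at that time, and then the reverse Fatou lemma.

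(d) Obtain the copy by exchanging the two values of the clock bit. Run a learner in both environments. Until a fault occurs in either, the laws of the observations are the same, so the two runs can be coupled to coincide up to and including the first fault. The pattern $11$ in the clock bits is a fault in the original, and $00$ is a fault in the copy. Ten alternating bits are a fault in both, by Lemma \ref{lem:clock} with $m=q=2$. Hence in one of the two environments a fault occurs within ten rounds with probability at least $1/2$. By Lemma \ref{lem:sound}, the upper gain there is at most $1/2+\varepsilon$.
\end{proof}

\begin{remark}
The kernel of Theorem \ref{thm:at} is continuous, and the window of length $k$ is $O(k^{-1/2})$-sufficient for it. For each fixed discount factor, finite agent states therefore approximate the optimal Q-function arbitrarily well, as in \cite{Chandak}. It is the passage to the long run that fails.
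\end{remark}

\section{Future Directions}

\subsection{The boundary and the rates}

Theorems \ref{thm:below} and \ref{thm:at} settle the question in terms of $c(p)$. They do not say what happens under the stronger bound $v_k\le2\sqrt2/\sqrt k$, since our example approaches the constant from above. The proofs suggest that a finer criterion should involve the series $\sum_n\exp(-\frac18\sum_{k\le n}v_k^2)$. We have also not estimated the $\gamma_0$ of Theorem \ref{thm:below}(c). Its behavior as $c(p)\uparrow2\sqrt2$ governs the planning horizon and the size of the agent state that the theorem requires.

\subsection{Environments without controls}

With a single action, Proposition \ref{prop:uniform} applied to windows gives a unique stationary law when $c(p)<2\sqrt2$. The construction of Section 3 does not carry over to that case, because it stores the monitors in actions, which are free of noise. We do not know whether the critical constant sought in \cite{BCJO} is also $2\sqrt2$, or whether storing the test in noisy observations makes it larger.

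\end{document}
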